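# Sparse Recovery with Non-linear Fourier Features: An Elementary Proof by Least Mean Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Özçelikkale bounds the number of data points from which basis pursuit recovers a sparse non-linear Fourier feature (NFF) model with random signs. This article gives a short, self-contained proof that uses no matrix concentration and no estimate of the empirical Gram matrix. We run the least-mean-squares recursion once over the data and bound two scalar expectations by induction. The argument gives the theorem with its original constants. It also gives a smaller sufficient number of data points, which does not involve the largest eigenvalue of the kernel matrix.

**Index Terms:** Fourier features, basis pursuit, least mean squares, compressive sensing.

## 1. Introduction

Suppose that an unknown function is a combination of $D$ out of $N$ known features, and that we observe its values at $M$ independent random inputs. A basic question is how large $M$ must be for $\ell_1$-minimization to return the coefficients exactly.

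Özçelikkale [1] studied this question for the NFFs of Rahimi and Recht [2], which need not be orthogonal under the input distribution. The main theorem of [1] gives an explicit sufficient $M$ in terms of the kernel matrix. Its proof follows the route used for bounded orthonormal systems [3, Ch. 12]. The matrix Bernstein inequality controls the Gram matrix on the support, and a scalar Bernstein inequality controls every pair of columns. Three thresholds are then balanced so that a recovery result for the pseudo-inverse applies.

We avoid the pseudo-inverse. Any left inverse can certify recovery, so we build one with the least-mean-squares (LMS) recursion, using one data point per step. Each data point is independent of the current iterate, so the analysis reduces to expanding a squared norm. The only tools are the inequalities of Markov, Jensen and Cauchy–Schwarz, together with one-variable calculus.

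*Related work and contributions:* Further guarantees for sparse random features appear in [4, 5], and bounded Riesz systems are treated in [6]. The closest method to ours is the golfing scheme of Gross [7], applied to sparse vectors in [8] and to correlated measurements in [9]. It builds a certificate from fresh batches of data, and its analysis uses matrix and vector Bernstein inequalities. The results in [8, 9] allow arbitrary signs and need only one factor of $\ln N$, but their hypotheses and constants differ from those of [1]. An online update with a potential function was recently used in [10] to prove restricted isometry for flat orthogonal transforms, through a counting argument.

Several of our ingredients are classical. LMS is due to Widrow and Hoff [11], and Thm. 5.1 is the mean-square contraction familiar from the randomized Kaczmarz method [12]. High moments of such recursions are studied in [13]. The closing $\ell_1$ argument is that of Fuchs and Tropp [14, 15], and random signs are used as in [3, 16]. We prove the complex Hoeffding inequality by the method of Pinelis [17]. Our contribution is the use of LMS to construct the left inverse, together with the potential bound of Thm. 5.2.

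*Notation:* We write $z^*$ for the complex conjugate, $A^{\mathrm H}$ for the conjugate transpose, and $j=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A subscript $\mathcal D$ selects the entries of a vector, or the columns of a matrix, indexed by $\mathcal D$.

## 2. Signal Model and Problem Statement

Fix distinct frequencies $\omega_1,\dots,\omega_N\in\mathbb R^d$. The inputs $x_1,\dots,x_M\in\mathbb R^d$ are drawn independently from a symmetric distribution $p(x)$. The responses are

$$
y=Z\bar\theta,\qquad Z_{ik}=\frac{1}{\sqrt N}\,e^{-j\omega_k^{\mathrm T}x_i}. \tag{1}
$$

The unknown $\bar\theta\in\mathbb C^N$ has a fixed support $\mathcal D$ of size $D\ge1$. Its sign vector $s=(\bar\theta_k/|\bar\theta_k|)_{k\in\mathcal D}$ is a Rademacher or Steinhaus sequence, independent of the inputs. That is, the signs are independent and uniform on $\{-1,1\}$ or on the unit circle. The magnitudes are arbitrary.

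Basis pursuit is the program

$$
\min_{\theta\in\mathbb C^N}\|\theta\|_1\quad\text{s.t.}\quad Z\theta=y. \tag{2}
$$

## 3. Performance Guarantees

### 3.1. Preliminaries: The Kernel Matrix

The kernel matrix $K$ has entries $K_{kl}=\mathbb E\,e^{-jx^{\mathrm T}(\omega_k-\omega_l)}$. It is real and symmetric with unit diagonal, and we assume $K\succ0$. For a failure probability $\delta\in(0,1)$, put

$$
\lambda=\lambda_{\min}(K),\qquad k_{\max}=\max_{k\ne l}|K_{kl}|,\qquad q=\sqrt{2\ln(6N/\delta)},
$$

and define the gap

$$
g=\lambda-q\sqrt D\,k_{\max}.
$$

The unit diagonal gives $g\le\lambda\le1$.

### 3.2. Main Result: Recovery with High Probability

**Theorem 3.1.** *In the model of Section 2, let $N\ge2$, $g>0$ and*

$$
M\ \ge\ M_*\triangleq\frac{3Dq^4}{\lambda g}=\frac{12\,D\ln^2(6N/\delta)}{\lambda\,(\lambda-q\sqrt D\,k_{\max})}. \tag{3}
$$

*Then $\bar\theta$ is the unique minimizer of (2) with probability at least $1-\delta$.*

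Section 5 contains the proof. The main theorem of [1] follows directly.

**Corollary 3.1** ([1, Thm. 3.1]). *Let $\beta=\lambda_{\max}(K)/\lambda$ and*

$$
C_\beta=2\Big(\beta+\frac23\Big)\lambda,\qquad C_\eta=\sqrt{\frac{28}{3C_\beta}},\qquad C_q=\Big(\frac{1+qC_\eta}{g}\Big)^2 .
$$

*Suppose that $2D\le N$, $g\ge0$, $C_\eta/\sqrt{C_q}\le2\sqrt D$, and*

$$
M\ge M_k\triangleq C_qC_\beta D\ln(3N/\delta).
$$

*Then $\bar\theta$ is the unique minimizer of (2) with probability at least $1-\delta$.*

*Proof.* If $g=0$, then $M_k$ is infinite and there is nothing to prove. Let $g>0$. Since $N/\delta\ge2$, we have $(3N/\delta)^3\ge(6N/\delta)^2$, that is, $\ln(3N/\delta)\ge q^2/3$. Hence

$$
M_k\ \ge\ \frac{q^2C_\eta^2C_\beta}{g^2}\cdot\frac{Dq^2}{3}=\frac{28}{9}\,\frac{Dq^4}{g^2}\ \ge\ M_* .\qquad\square
$$

**Remark 3.1.** Thm. 3.1 needs neither $2D\le N$ nor the condition on $C_\eta/\sqrt{C_q}$. As the gap closes, $M_*$ grows like $1/g$, while $M_k$ grows like $1/g^2$.

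**Remark 3.2.** The proof uses only that the rows of $\sqrt N Z$ are i.i.d., have entries of modulus one, and have second-moment matrix $K$.

### 3.3. Comparison with Earlier Recovery Guarantees

**Example 3.1.** For independently and uniformly sampled rows of the discrete Fourier transform, $K=I$. Then (3) reads $M\ge12D\ln^2(6N/\delta)$. This is the bound of [3, Thm. 12.11] for that system, with $12$ in place of $35$.

**Example 3.2.** Let $d=N$, $x\sim\mathcal N(0,I)$ and $\omega_k=\rho e_k$, where $e_k$ is the $k$th coordinate vector. All off-diagonal entries of $K$ equal $\kappa=e^{-\rho^2}$. Choose $\rho$ so that $\kappa=1/(4q\sqrt D)$. Then $\lambda=1-\kappa\ge7/8$, $g\ge5/8$ and $\lambda_{\max}(K)\ge N\kappa$. Hence

$$
M_*\le24D\ln^2(6N/\delta),\qquad M_k\ge 2N\kappa\,\frac{Dq^2}{3}=\frac{q\sqrt D}{6}\,N .
$$

## 4. Conclusions

One pass of LMS over the data certifies that basis pursuit recovers a sparse NFF model. A one-step calculation replaces both Bernstein inequalities in [1] and gives a smaller sufficient number of data points. The recursion depends on the unknown support and serves only as a proof device.

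## 5. Appendix

We define the recursion and state three estimates. They are proved in Sections 5.1–5.3 and combined in Section 5.4. Set

$$
r=q^2,\qquad \alpha=\frac{g}{5r},\qquad \gamma=\frac{\alpha}{D}.
$$

Then $r\ge2\ln12>4$, $\alpha\le1/20$ and $\delta=6Ne^{-r/2}$.

Let $\psi_i$ be the $i$th row of $\sqrt N Z$, and let $a_i^{\mathrm H}$ be its restriction to $\mathcal D$. The entries $\psi_{il}$ have modulus one and $\mathbb E\,\psi_i^{\mathrm H}\psi_i=K$. So for fixed $w\in\mathbb C^D$ and $l\notin\mathcal D$,

$$
\|a_i\|^2=D,\qquad \mathbb E|a_i^{\mathrm H}w|^2\ge\lambda\|w\|^2,\qquad \|\mathbb E\,a_i\psi_{il}\|\le\sqrt D\,k_{\max}=\frac{\lambda-g}{q}. \tag{4}
$$

We use LMS to predict all the features from those in $\mathcal D$. This produces the $D\times N$ matrices

$$
W_0=0,\qquad W_i=W_{i-1}+\gamma\,a_i\,(\psi_i-a_i^{\mathrm H}W_{i-1}). \tag{5}
$$

By induction, $Zh=0$ implies $W_ih=0$ for every $i$. Write $(W_i)_{\mathcal D}=I-P_i$, and let $w_l$ be the $l$th column of $W_M$.

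On the support, $W_M$ is close to the identity.

**Theorem 5.1.** *If $M\ge M_*$, then $\mathbb E\|P_M\|_F^2\le De^{-7r/6}$.*

Off the support, its columns stay short. We measure this with a potential that equals $1$ at $\|w\|=1/q$:

$$
\Phi(w)=\left(\frac{c+\|w\|^2}{c+1/r}\right)^{r},\qquad c=\max\Big\{\frac1r,\frac1D\Big\}.
$$

**Theorem 5.2.** *For every $l\notin\mathcal D$, we have $\mathbb E\,\Phi(w_l)\le1$.*

The same potential bounds the tail of a sum with random signs.

**Lemma 5.1.** *For every fixed $v\in\mathbb C^D$, we have $\mathbb P(|s^{\mathrm H}v|\ge1)\le2e^{-r/2}\,\Phi(v)$.*

### 5.1. Proof of Thm. 5.1

By (5), $P_0=I$ and $P_i=(I-\gamma a_ia_i^{\mathrm H})P_{i-1}$. Expanding the square gives

$$
\|P_i\|_F^2=\|P_{i-1}\|_F^2-\gamma(2-\alpha)\|a_i^{\mathrm H}P_{i-1}\|^2 .
$$

Since $a_i$ is independent of $P_{i-1}$, applying (4) to each column yields

$$
\mathbb E\|P_M\|_F^2\le D\big(1-(2-\alpha)\gamma\lambda\big)^M\le De^{-(2-\alpha)\gamma\lambda M}.
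$$

Finally, $\gamma\lambda M\ge3r/5$ by (3), and $(2-\alpha)\frac35\ge\frac{117}{100}>\frac76$. $\square$

### 5.2. Proof of Thm. 5.2

Fix $w\in\mathbb C^D$ and consider one step of (5) in column $l$:

$$
w'=w+\gamma a(b-u),\qquad a=a_i,\quad b=\psi_{il},\quad u=a^{\mathrm H}w .
$$

Put $V=c+\|w\|^2$ and $\Delta=\|w'\|^2-\|w\|^2$. Since $\gamma\|a\|^2=\alpha$ and $|b|=1$,

$$
\begin{aligned}
\Delta&=\gamma\operatorname{Re}\big[(b-u)^*\big((2-\alpha)u+\alpha b\big)\big]\\
&=\gamma\big[\alpha+2(1-\alpha)\operatorname{Re}(b^*u)-(2-\alpha)|u|^2\big].
\end{aligned}\tag{6}
$$

Because $c\ge1/D$, we have $1+|u|^2\le DV$. Cauchy–Schwarz, applied to each factor in the first line of (6), gives

$$
\Delta^2\le\gamma^2\cdot2DV\cdot2\big((2-\alpha)|u|^2+\alpha\big)=4\alpha\gamma V\big((2-\alpha)|u|^2+\alpha\big). \tag{7}
$$

In particular $\Delta^2\le8\alpha^2V^2$, so $r|\Delta|/V\le\sqrt8/5<1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain

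$$
(V+\Delta)^r\le V^re^{r\Delta/V}\le V^r+rV^{r-1}\Big(\Delta+\frac{r\Delta^2}{V}\Big). \tag{8}
$$

The negative term in (6) absorbs the $|u|^2$ term in (7). Indeed, since $4r\alpha=4g/5$,

$$
\Delta+\frac{r\Delta^2}{V}\le\gamma\Big[\big(1+\tfrac{4g}5\big)\alpha+2(1-\alpha)\operatorname{Re}(b^*u)-\big(1-\tfrac{4g}5\big)(2-\alpha)|u|^2\Big].
$$

We bound the three terms in expectation. The first satisfies $(1+\frac{4g}{5})\alpha\le2(1-\alpha)\alpha$, since $g\le1$ and $\alpha\le1/20$. For the other two, (4) and $g\le\lambda\le1$ give

$$
2\,\mathbb E\operatorname{Re}(b^*u)\le\frac{2(\lambda-g)\|w\|}{q}\le(\lambda-g)\Big(\|w\|^2+\frac1r\Big),
$$

$$
\big(1-\tfrac{4g}5\big)(2-\alpha)\,\mathbb E|u|^2\ge2(1-\alpha)\big(\lambda-\tfrac{4g}5\big)\|w\|^2 .
$$

Therefore

$$
\begin{aligned}
\mathbb E\Big[\Delta+\frac{r\Delta^2}{V}\Big]
&\le\gamma(1-\alpha)\Big[\frac{2g}{5r}+(\lambda-g)\Big(\|w\|^2+\frac1r\Big)-2\big(\lambda-\tfrac{4g}5\big)\|w\|^2\Big]\\
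&=\gamma(1-\alpha)\big(\lambda-\tfrac{3g}5\big)\Big(\frac1r-\|w\|^2\Big).
\end{aligned}
$$

The last factor equals $(c+1/r)-V$. Take expectations in (8) and divide by $(c+1/r)^r$. With $\tau=r\gamma(1-\alpha)(\lambda-3g/5)\in[0,1]$, this gives

$$
\mathbb E\,\Phi(w')\le(1-\tau)\,\Phi(w)+\tau\,\Phi(w)^{1-1/r}. \tag{9}
$$

Now let $w$ be column $l$ of $W_{i-1}$. It is independent of $\psi_i$, so (9) holds conditionally on $w$. By Jensen's inequality, $\mathbb E\,\Phi(w)\le1$ then implies $\mathbb E\,\Phi(w')\le1$. Since $\Phi(0)\le1$, the theorem follows by induction on $i$. $\square$

### 5.3. Proof of Lemma 5.1

Let $X=\|v\|^2$. If $X<1/D$, then $|s^{\mathrm H}v|<1$ by Cauchy–Schwarz, and the probability is zero. So assume $X\ge1/D$.

We first derive Hoeffding's inequality. For $t>0$, the function $\xi\mapsto\cosh(t\sqrt\xi)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. For $z,\zeta\in\mathbb C$, the two numbers $|z\pm\zeta|^2$ lie between the two numbers $(|z|\pm|\zeta|)^2$ and have the same sum. Hence

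$$
\frac12\sum_\pm\cosh(t|z\pm\zeta|)\le\frac12\sum_\pm\cosh\big(t(|z|\pm|\zeta|)\big)=\cosh(t|z|)\cosh(t|\zeta|).
$$

Applying this to the independent symmetric signs one at a time gives

$$
\mathbb E\cosh(t|s^{\mathrm H}v|)\le\prod_k\cosh(t|v_k|)\le e^{t^2X/2}.
$$

Markov's inequality with $t=1/X$ yields $\mathbb P(|s^{\mathrm H}v|\ge1)\le2e^{-1/(2X)}$.

It remains to compare this tail with $\Phi$. Put $Y=(X+1/r)/(2X)$. Either $c=1/r$ or $X\ge c\ge1/r$, and in both cases $(X-c)(X-1/r)\ge0$. This rearranges to $1/Y\le(c+X)/(c+1/r)$. Since $e^{1-Y}\le1/Y$,

$$
e^{-1/(2X)}=e^{-r/2}e^{r(1-Y)}\le e^{-r/2}\,Y^{-r}\le e^{-r/2}\,\Phi(v).\qquad\square
$$

### 5.4. Combining the Estimates: Proof of Thm. 3.1

Let $\mathcal E$ be the event $\|P_M\|\le1/(2r)$. By Thm. 5.1 and Markov's inequality,

$$
\mathbb P(\mathcal E^c)\le4r^2De^{-7r/6}\le6De^{-r/2}, \tag{10}
$$

because the maximum of $4r^2e^{-2r/3}$ over $r>0$ is $36/e^2<6$.

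On $\mathcal E$, define $v_l=(I-P_M)^{-1}w_l$ for $l\notin\mathcal D$. Then $\|v_l\|\le(1-\frac1{2r})^{-1}\|w_l\|$. As $r\ge4$,

$$
\Phi(v_l)\le\Big(1-\frac1{2r}\Big)^{-2r}\Phi(w_l)\le\Big(\frac87\Big)^8\Phi(w_l)\le3\,\Phi(w_l).
$$

The event $\mathcal E$ and the vectors $v_l$ depend only on the inputs. Conditioning on the inputs, and applying Lemma 5.1 and then Thm. 5.2, we get

$$
\mathbb P\big(\mathcal E\text{ and }|s^{\mathrm H}v_l|\ge1\big)\le6e^{-r/2}\,\mathbb E\,\Phi(w_l)\le6e^{-r/2}. \tag{11}
$$

The bound (10) and the $N-D$ bounds (11) sum to $6Ne^{-r/2}=\delta$. So with probability at least $1-\delta$, the event $\mathcal E$ holds and $|s^{\mathrm H}v_l|<1$ for all $l\notin\mathcal D$.

Assume this, and let $h\ne0$ satisfy $Zh=0$. Then $W_Mh=0$, and multiplying by $(I-P_M)^{-1}$ gives

$$
h_{\mathcal D}=-\sum_{l\notin\mathcal D}h_lv_l .
$$

In particular, $h_l\ne0$ for some $l\notin\mathcal D$. Hence

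$$
\begin{aligned}
\|\bar\theta+h\|_1&\ge\operatorname{Re}\,s^{\mathrm H}(\bar\theta_{\mathcal D}+h_{\mathcal D})+\sum_{l\notin\mathcal D}|h_l|\\
&\ge\|\bar\theta\|_1+\sum_{l\notin\mathcal D}\big(1-|s^{\mathrm H}v_l|\big)|h_l|\ >\ \|\bar\theta\|_1 .
\end{aligned}
$$

Thus $\bar\theta$ is the unique minimizer of (2). $\square$
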